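# Minimax estimation of Markov transition matrices from random observation times

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax uniform rate for estimating a covariate-dependent transition matrix from many independent paths observed at random times. The rate is exact, logarithms included, for every smoothness, covariate dimension and finite set of gaps with greatest common divisor one. Uniformly invertible matrices can be estimated at the usual regression rate, whether or not they are embeddable. If one eigenvalue may vanish, the rate is governed by the smallest odd gap and has two regimes. If two may vanish and unit gaps are not observed, consistent estimation is impossible.

## 1 Introduction

A discrete-time Markov chain describes movements between finitely many states through a single transition matrix. In mobility and panel studies, many units are followed, but each is seen only a few times. The data then carry information on powers of the transition matrix, and the matrix itself must be recovered from them.

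Craig and Sendi [4] treat unequal observation intervals by the EM algorithm. Barsotti et al. [2] consider one path with unobserved gaps, and identify the matrix from known zero entries. The existence and uniqueness of stochastic roots are studied by Higham and Lin [5].

The closest work is that of Aurouet and Patilea [1]. They observe $N$ independent paths whose transition matrix $P(z)$ depends on $p$ continuous covariates. They estimate several consecutive powers of $P(z)$ by kernel smoothing and extract roots through regularized matrix logarithms. With two derivatives, their main result [1, Corollary 3] is the rate $O_{\mathbb P}(N^{-2/(p+4)}\sqrt{\log N})$, uniformly away from the boundary of the covariate support. The spectra of the powers must avoid the half-line $(-\infty,0]$. The argument also needs $P(z)$ to be *embeddable*, that is, the exponential of a generator (see Section 5).

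Our goal is to remove these restrictions and find the best possible rate. Let $s>0$ be the smoothness, and suppose that the available gaps have greatest common divisor one. Let $b$ be the **smallest odd gap**, and set

$$
r_N=\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+p}},\qquad
\rho_{N,1}=\Big(\frac{\log N}{N}\Big)^{\frac{s}{2bs+p}},\qquad
\rho_{N,2}=\Big(\frac{\log N}{N^2}\Big)^{\frac{2s}{4bs+(b+2)p}}. \tag{1}
$$

If the eigenvalues stay away from zero, the minimax rate over the whole support is $r_N$. For $s=2$, this is faster than the rate in [1] and holds under weaker spectral conditions. Our main contribution concerns the case where one eigenvalue may approach or cross zero. The minimax rate is then $\rho_N=\max(\rho_{N,1},\rho_{N,2})$. A single estimator attains both rates.

The idea is that a small eigenvalue makes the inversion of the powers unstable in only one direction, which is controlled by $\det P(z)$. We estimate this scalar separately. The determinant is linear in each row, so local averages of $\det P^b(z)$, suitably weighted, can be estimated more accurately than $P^b(z)$ itself.

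Several tools come from nonparametric statistics. The rate $r_N$ is that of Stone [12]. Our truncated expansion of the determinant adapts the multiresolution approach to integrated powers of a density of Kerkyacharian and Picard [9] and Tchetgen et al. [13]. The lower bounds use the mixture method [3, 7], with correlated nuisance perturbations localized as in Kennedy et al. [8]. Apart from logarithms, $\rho_N^b$ is the rate in [8] for a treatment effect of smoothness $bs$ with nuisance smoothness $s$. Uniform loss and the role of the design in that problem are studied in [10] and [6]. Ray and Schmidt-Hieber [11] analyze scalar inverse problems with singular link functions. These works do not address the recovery of a matrix from its powers.

Section 2 presents the model and a stability inequality for matrix powers. Section 3 defines the estimator, and Section 4 states its rates and their optimality. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

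## 2 Methodology

### 2.1 The observation scheme

The state space is $\{1,\dots,S\}$, with $S\ge2$. The covariate $Z$ has a density $f$ on $\mathcal Z=[0,1]^p$, with $p\ge1$. The observed states are $Y_0,\dots,Y_M$, and the positive integer $\tau_k$ is the time between $Y_{k-1}$ and $Y_k$. Let $\mathcal F_k=\sigma(Z,Y_0,\dots,Y_{k-1},\tau_1,\dots,\tau_k)$.

**Assumption 1.** The data are $N$ independent copies of $(Z,Y_0,(\tau_k,Y_k)_{1\le k\le M})$, where $M\le L$ for a fixed integer $L\ge 1$. For each $k\ge1$, the event $\{M\ge k\}$ belongs to $\mathcal F_k$, and on this event
$$
\mathbb P(Y_k=j\mid\mathcal F_k)=\big(P^{\tau_k}(Z)\big)_{Y_{k-1},j}.
$$

This covers observation in a fixed time window as in [1], state-dependent gaps, and paths seen only twice.

Define the count matrix $R_\ell$, its intensity $U_\ell$ and the row sums $g_{\ell,i}$ by
$$
(R_\ell)_{ij}=\sum_{k=1}^M\mathbb 1\{Y_{k-1}=i,\tau_k=\ell,Y_k=j\},\qquad
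U_\ell(z)=f(z)\,\mathbb E[R_\ell\mid Z=z],\qquad g_{\ell,i}=\sum_j(U_\ell)_{ij}.
$$
Conditioning the $k$-th summand on $\mathcal F_k$ gives
$$
(U_\ell(z))_{ij}=g_{\ell,i}(z)\,(P^\ell(z))_{ij}. \tag{2}
$$

**Assumption 2.** $\mathcal L$ is a given finite set of positive integers with greatest common divisor one. Its smallest odd element is denoted by $b$.

Let $d=\lceil s\rceil-1$. The Hölder norm $|u|_s$ is the largest uniform norm of the derivatives of $u$ of order at most $d$, plus the largest $(s-d)$-Hölder constant of those of order $d$. Fix $H>1$ and $0<g_0<1/(S|\mathcal L|)$.

**Assumption 3.** For all $i,j$ and $\ell\in\mathcal L$, we have $|P_{ij}|_s\le H$, $|g_{\ell,i}|_s\le H$ and $g_{\ell,i}\ge g_0$.

The functions $g_{\ell,i}$ are unknown. The smoothness conditions of [1] correspond to $s=2$. Positivity is formally imposed there on every gap up to $L$, including the unit gap, although the estimator uses only a chosen range. We require it only on $\mathcal L$.

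**Remark 1.** A discrete covariate with finitely many values is handled by multiplying $R_\ell$ by the indicator of each value. The upper bounds are unchanged, since they use Assumption 1 only through independence, bounded counts and (2).

### 2.2 Recovering a stochastic matrix from its powers

Fix $c\in(0,1)$. Let $\mathcal M_k$ be the set of $S\times S$ stochastic matrices having at most $k$ eigenvalues of modulus less than $c$, counted with algebraic multiplicity. Let $\Theta_k$ be the set of laws satisfying Assumptions 1–3 with $P(z)\in\mathcal M_k$ for all $z$. Thus $\Theta_0\subset\Theta_1\subset\Theta_2$.

The matrix norm $\|\cdot\|$ is the largest absolute row sum. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $S,L,\mathcal L,p,s,H,g_0,c$.

**Lemma 1.** *Under Assumption 2, let $P\in\mathcal M_1$, let $Q$ be any stochastic matrix, and put $\Delta=\max_{\ell\in\mathcal L}\|Q^\ell-P^\ell\|$. Then*
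$$
\|Q-P\|\lesssim\Delta+|\det Q-\det P|. \tag{3}
$$
*Consequently, with $0^0=1$ and a bound containing $1/0$ read as infinite,*
$$
\|Q-P\|\lesssim\min\{\Delta\,|\det P|^{1-b},\ \Delta^{1/b}\}. \tag{4}
$$

A second zero eigenvalue destroys identification.

**Proposition 1.** *Let Assumption 2 hold with $1\notin\mathcal L$. A stochastic matrix $P$ with positive entries is determined among stochastic matrices by $(P^\ell)_{\ell\in\mathcal L}$ if and only if zero has algebraic multiplicity at most one in its spectrum.*

**Remark 2.** Assumption 2 cannot be dropped in general. Let $S\ge3$, let $\mathbf 1$ be the vector of ones and put $J=\mathbf 1\mathbf 1^\top/S$. If $k\ge2$ divides every gap, let $O$ rotate a plane orthogonal to $\mathbf 1$ by $2\pi/k$. Then $J+(I-J)/(2S)$ and $J+O(I-J)/(2S)$ are distinct invertible stochastic matrices with the same $k$-th power.

## 3 Estimation

For $x\in(0,1]$, let $[x]_2$ be the largest number $2^{-j}\le x$ with $j$ an integer. For such a dyadic length $\eta$, let $\mathcal Q_\eta$ be the regular partition of $\mathcal Z$ into cubes of side $\eta$. Let $\Pi_\eta$ be the orthogonal projection of $L^2(\mathcal Z)$ onto functions that are polynomials of degree at most $(b+1)d$ on each cube. Its kernel $K_\eta(x,z)$ vanishes unless $x$ and $z$ share a cube, and $|K_\eta|\lesssim\eta^{-p}$. The index $m$ refers to the $m$-th path, and $N\ge\max(3,S)$.

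### 3.1 The powers

With $\eta_*=[r_N^{1/s}]_2$, define
$$
\widehat U_\ell(z)=\frac1N\sum_{m=1}^NK_{\eta_*}(Z_m,z)R_{m,\ell},\qquad
\widehat g_{\ell,i}=\sum_j(\widehat U_\ell)_{ij},\qquad
(\widehat A_\ell)_{ij}=\frac{(\widehat U_\ell)_{ij}}{\widehat g_{\ell,i}}.
$$
An estimator with a zero denominator is set to zero. The matrix $\widehat A_\ell$ is a projection version of the estimator of $P^\ell$ in [1].

### 3.2 The determinant

By (2),
$$
\det U_b=D^b,\qquad\text{where}\quad D=\Big(\prod_{i=1}^Sg_{b,i}\Big)^{1/b}\det P. \tag{5}
$$
We build a noisy but nearly unbiased estimate of $D^b$, and fit the $b$-th power of a local polynomial to it. Set
$$
h=[\rho_N^{1/s}]_2,\qquad \kappa=\max\{1,N^{-1}\rho_N^{-bp/(2s)}\},\qquad
\eta_t=[(N\kappa^{t/2})^{-1/p}]_2,\quad t=0,1,2.
$$
Take disjoint groups of paths $I_1,\dots,I_S$, each of size $n=\lfloor N/S\rfloor$. Group $i$ is used for the $i$-th row $G_i$ of $U_b$. With the convention $K_{\eta_{-1}}=0$, let
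$$
\widehat G_i^{(t)}(z)=\frac1n\sum_{m\in I_i}(K_{\eta_t}-K_{\eta_{t-1}})(Z_m,z)\,(R_{m,b})_{i\cdot},\qquad t=0,1,2.
$$
Let $\Lambda$ consist of the vectors in $\{0,1,2\}^S$ with at most two nonzero entries, together with the vectors in $\{0,1\}^S$ with exactly three nonzero entries. Define
$$
\widehat F=\sum_{(t_1,\dots,t_S)\in\Lambda}\det\big(\widehat G_1^{(t_1)},\dots,\widehat G_S^{(t_S)}\big). \tag{6}
$$
On each $W\in\mathcal Q_h$, let $\widehat D$ be a polynomial $q$ of degree at most $d$ that minimizes $\int_W(\widehat F-q^b)^2$. A minimizer exists because the criterion is continuous and coercive. The estimator of $\det P$ is
$$
\widehat e=\widehat D\Big/\Big(\prod_{i}\widehat g_{b,i}\Big)^{1/b},
$$
where the real root is taken.

### 3.3 The transition matrix

The estimator $\widehat P(z)$ minimizes, over stochastic matrices $Q$,
$$
\Psi_z(Q)=\frac1{r_N}\max_{\ell\in\mathcal L}\|Q^\ell-\widehat A_\ell(z)\|+\frac1{\rho_N}|\det Q-\widehat e(z)|. \tag{7}
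$$
Ties are broken lexicographically, here and in the definition of $\widehat D$. The construction uses $s$, but not $c$, $H$ or $g_0$. Minimization up to an additive constant suffices for our results, so a finite grid of mesh $r_N$ can be used.

**Remark 3.** On $\Theta_0$, inequality (4) gives $\|Q-P\|\lesssim\Delta$, and the second term of (7) can be omitted. The minimizer then inherits the rate of any estimators of the powers, including the recursive ones of [1].

## 4 Theoretical grounds

We say that a bound holds *with high probability* if, for every $\beta>0$, it holds with probability at least $1-N^{-\beta}$ for all large $N$, uniformly over the laws considered. Its constant may depend on $\beta$.

### 4.1 Uniform rates for the powers and the determinant

The next two results need no spectral condition.

**Proposition 2.** *Under Assumptions 1–3, with high probability,*
$$
\max_{\ell\in\mathcal L}\sup_{z\in\mathcal Z}\Big\{\|\widehat U_\ell(z)-U_\ell(z)\|+\|\widehat A_\ell(z)-P^\ell(z)\|\Big\}\lesssim r_N .
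$$

**Proposition 3.** *Under Assumptions 1–3, with high probability,*
$$
\sup_{z\in\mathcal Z}|\widehat e(z)-\det P(z)|\lesssim\rho_N .
$$

### 4.2 Minimax rates for the transition matrix

Define the minimax risk
$$
\mathcal R_N(\Theta)=\inf_{\widetilde P}\ \sup_{\Theta}\ \mathbb E\sup_{z\in\mathcal Z}\|\widetilde P(z)-P(z)\|,
$$
where the infimum is over all estimators.

**Theorem 1.** *Let $s>0$, $p\ge1$ and $S\ge2$, and let $\mathcal L$ satisfy Assumption 2.*

*(i) On $\Theta_1$, with high probability, simultaneously for all $z\in\mathcal Z$,*
$$
\|\widehat P(z)-P(z)\|\lesssim\min\big\{\rho_N,\ r_N|\det P(z)|^{1-b}\big\}.
$$

*(ii) As $N\to\infty$,*
$$
\mathcal R_N(\Theta_0)\asymp r_N,\qquad \mathcal R_N(\Theta_1)\asymp\max(\rho_{N,1},\rho_{N,2}),
$$
*and $\widehat P$ attains both rates.*

*(iii) If $S\ge3$ and $1\notin\mathcal L$, then $\mathcal R_N(\Theta_2)\asymp1$.*

**Remark 4.** Comparing the exponents in (1) shows that, for large $N$,
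$$
\rho_N=\begin{cases}\rho_{N,1}&\text{if } s\ge (b-2)p/(4b),\\ \rho_{N,2}&\text{if } s<(b-2)p/(4b).\end{cases}
$$
In the first regime, the difficulty is the sign of a small eigenvalue, which even gaps cannot reveal. In the second, fine oscillations of the matrix and of the sampling law can hide that sign from odd gaps as well. If $b=1$, then $\rho_N=r_N$.

**Remark 5.** Combining Proposition 2 with (4) gives only $r_N^{1/b}$ on $\Theta_1$. The exponent $1/b$ in (4) is sharp, as the matrices $P_{\pm\varepsilon,0}$ of Appendix A.4 show. For every $b\ge3$, the rate $\rho_N$ improves on $r_N^{1/b}$ by a power of $N$. This gain is the purpose of Section 3.2.

## 5 Examples

**A chain with a forbidden transition.** Let $P$ be constant in $z$ and equal to
$$
\frac14\begin{pmatrix}3&1&0\\1&2&1\\0&1&3\end{pmatrix}.
$$
Its eigenvalues are $1$, $3/4$ and $1/4$, so the spectral assumption of [1] holds for every gap. The $(1,2)$ and $(2,3)$ entries of $\log P$ equal $(\log4)/3$, and both regularizations in [1] keep them positive. These regularizations are positively homogeneous and continuous at $\log P$. The estimator of [1] therefore converges to the exponential of a generator that allows the path $1\to2\to3$. This limit has a positive $(1,3)$ entry, so it differs from $P$. Embeddability is thus an implicit hypothesis of [1, Corollary 3]. Theorem 1 gives the rate $r_N$ for this chain.

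**Two states.** Every $2\times2$ stochastic matrix belongs to $\mathcal M_1$. For $S=2$, the rate $\rho_N$ is therefore minimax with no spectral restriction at all.

**Gaps from 6 to 20.** This is the range used in the simulations of [1], and it has $b=7$. For $s=2$ and $p=1$, the minimax rates are $(\log N/N)^{2/5}$ on $\Theta_0$ and $(\log N/N)^{2/29}$ on $\Theta_1$. Adding the gaps 2 and 4 changes neither rate. Adding the gap 3 improves the second exponent to $2/13$.

## 6 Conclusions

When the gaps have greatest common divisor one, the difficulty of estimating a transition matrix is determined by the number of eigenvalues near zero. Embeddability and the choice of a branch of the logarithm play no role.

Two questions remain. Our estimator uses the smoothness $s$, and we have not studied adaptation to it. Also, the lower bounds use paths observed twice. Guaranteed repeated transitions at the same covariate value might reduce the term $\rho_{N,2}$.

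## A Appendix

We use two classical inequalities. Let $X_m$ be independent centered variables with $|X_m|\le B$ and total variance $\sigma^2$. Bernstein's inequality states that
$$
\mathbb P\Big(\Big|\sum X_m\Big|>\sqrt{2\sigma^2x}+2Bx/3\Big)\le2e^{-x}.
$$
Hoeffding's lemma states that $\mathbb Ee^{X_m}\le e^{B^2/2}$.

Since $b$ is odd, the homogeneous polynomial $\sum_{j=0}^{b-1}x^jy^{b-1-j}$ is positive away from the origin. Hence
$$
|x^b-y^b|\asymp|x-y|\,(|x|+|y|)^{b-1},\qquad x,y\in\mathbb R. \tag{8}
$$

### A.1 Facts on matrix powers

**Proof of Lemma 1.** By Bézout's identity, there is $k\ge1$ such that both $k$ and $k+1$ are sums of elements of $\mathcal L$. Stochastic matrices have norm one, so telescoping gives $\|Q^j-P^j\|\le j\Delta$ for $j=k,k+1$. Put $X=Q-P$. The identity
$$
XP^k=Q(P^k-Q^k)+Q^{k+1}-P^{k+1}
$$
and its analogue for $P^kX$ yield
$$
\|XP^k\|+\|P^kX\|\lesssim\Delta. \tag{9}
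$$
If every eigenvalue of $P$ has modulus at least $c/2$, Cramer's rule bounds $P^{-k}$, and (3) follows.

Otherwise $P$ has a simple real eigenvalue $\lambda$ with $|\lambda|<c/2$, and all its other eigenvalues have modulus at least $c$. On the circle $|w|=3c/4$ we have $|\det(wI-P)|\ge(c/4)^S$. By Cramer's rule, the rank-one spectral projector
$$
E=\frac1{2\pi \mathrm i}\oint_{|w|=3c/4}(wI-P)^{-1}\,dw
$$
satisfies $\|E\|\lesssim1$. The matrix $B=P^k(I-E)+E$ is bounded and $|\det B|\ge c^{k(S-1)}$, so $\|B^{-1}\|\lesssim1$.

The matrices $P,E,B$ commute, and $I-E=P^k(I-E)B^{-1}$. Thus (9) gives $\|X(I-E)\|+\|(I-E)X\|\lesssim\Delta$. As $E$ has rank one, $EXE=tE$ for a scalar $t$. Therefore
$$
Q=P+tE+O(\Delta).
$$
Let $\pi_0$ be the product of the eigenvalues other than $\lambda$. Then $\det(P+tE)=\det P+t\pi_0$ and $|\pi_0|\ge c^{S-1}$. The determinant is Lipschitz on bounded sets, so $|t|\lesssim\Delta+|\det Q-\det P|$. This proves (3).

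Finally, $|(\det Q)^b-(\det P)^b|\lesssim\Delta$ because $b\in\mathcal L$. By (8), $|\det Q-\det P|$ is at most a constant times the right side of (4). So is $\Delta$, since $\Delta\le2$ and $|\det P|\le1$. ∎

**Proof of Proposition 1.** If zero has multiplicity at most one, then $P\in\mathcal M_1$ for some $c>0$, and (4) applies.

Suppose that the multiplicity is at least two, and choose $w\ne0$ with $w^\top P=0$. There is a nonzero $u\in\ker P$ with $w^\top u=0$. This is clear if $\dim\ker P\ge2$. Otherwise zero has a single Jordan block, of size at least two, so $\ker P$ lies in the range of $P$ and is orthogonal to $w$.

Moreover, $w^\top\mathbf 1=w^\top P\mathbf 1=0$. Hence $Q=P+t\,uw^\top$ is stochastic for small $t\neq0$. The products $Puw^\top$, $uw^\top P$ and $(uw^\top)^2$ vanish, so $Q^\ell=P^\ell$ for all $\ell\ge2$. ∎

### A.2 Projection estimates

Products of Hölder functions, and their compositions with smooth functions, are Hölder of the same order. Assumption 3 therefore gives $|(U_\ell)_{ij}|_s\lesssim1$ and $|D|_s\lesssim1$.

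If $|u|_s\lesssim1$, then on each cube of $\mathcal Q_\eta$,
$$
|\partial^\alpha(\Pi_\eta u-u)|\lesssim\eta^{s-|\alpha|}\quad(|\alpha|\le d),\qquad
|\partial^\alpha\Pi_\eta u|\lesssim\eta^{s-d-1}\quad(|\alpha|=d+1). \tag{10}
$$
Indeed, let $T$ be the Taylor polynomial of $u$ of degree $d$ at a point $x$ of the cube. On that cube, $\Pi_\eta u-T=\Pi_\eta(u-T)$ is a polynomial of bounded degree and of size $O(\eta^s)$. By rescaling and equivalence of norms, its derivatives of order $|\alpha|$ are $O(\eta^{s-|\alpha|})$. Evaluating at $x$ gives (10).

**Proof of Proposition 2.** We have $\mathbb E\widehat U_\ell=\Pi_{\eta_*}U_\ell=U_\ell+O(r_N)$ by (10). On a cube $V\in\mathcal Q_{\eta_*}$, write $K_{\eta_*}(x,z)=\eta_*^{-p}\sum_k\psi_k(x)\psi_k(z)$, with a bounded number of uniformly bounded polynomials $\psi_k$. The variables
$$
\eta_*^{-p}\,\mathbb 1_V(Z_m)\psi_k(Z_m)(R_{m,\ell})_{ij}
$$
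are $O(\eta_*^{-p})$. Their second moments are $O(\eta_*^{-2p}L\int_Vg_{\ell,i})=O(\eta_*^{-p})$.

There are $O(N)$ cubes, and $\log N/(N\eta_*^p)\asymp r_N^2$. Bernstein's inequality and a union bound give the claim for $\widehat U_\ell$. On the same event, $\widehat g_{\ell,i}\ge g_0/2$ for large $N$, and (2) gives the claim for $\widehat A_\ell$. ∎

### A.3 The determinant estimator and the upper bounds

The tuning parameters satisfy
$$
(N\kappa)^{-2s/p}\le\rho_N^b,\qquad \kappa\log N\le N\rho_N^{2b+p/s}. \tag{11}
$$
The first inequality follows from the definition of $\kappa$. The second is equivalent to $\rho_N\ge\rho_{N,1}$ if $\kappa=1$, and to $\rho_N\ge\rho_{N,2}$ otherwise. It implies $\kappa\le N$ and $\eta_0\le h$.

Decompose $G_i$ into the four pieces
$$
G_i^{(0)}=\Pi_{\eta_0}G_i,\qquad G_i^{(t)}=(\Pi_{\eta_t}-\Pi_{\eta_{t-1}})G_i\quad(t=1,2),\qquad G_i^{(3)}=G_i-\Pi_{\eta_2}G_i.
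$$
Let $F$ be the sum (6) with the hats removed.

For $W\in\mathcal Q_h$, put $\|u\|_W^2=h^{-p}\int_Wu^2$. Let $\mathcal B_W$ be an orthonormal basis, for this norm, of the polynomials of degree at most $bd$. We obtain it by rescaling a fixed basis, so its elements are uniformly bounded on $W$.

**Lemma 2.** *For all $W\in\mathcal Q_h$ and $\psi\in\mathcal B_W$, we have $h^{-p}\big|\int_W\psi\,(F-D^b)\big|\lesssim\rho_N^b$.*

**Proof.** By (5) and multilinearity, $D^b-F$ is a sum of a bounded number of products $\pm u_1\cdots u_S$. Here $u_i$ is a coordinate of $G_i^{(t_i)}$, and $(t_1,\dots,t_S)\in\{0,1,2,3\}^S\setminus\Lambda$. By (10),
$$
|u_i|\lesssim1\quad(t_i=0),\qquad |u_i|\lesssim\eta_{t_i-1}^s\quad(t_i\ge1). \tag{12}
$$
Let $k\ge1$ be the number of nonzero $t_i$. If $k\ge4$, the product is $O(N^{-4s/p})$. This is $O(\rho_N^b)$ by $\kappa\le N$ and (11).

Let $k\le3$, and relabel so that $t_1$ is the largest index. Put $\eta=\eta_{t_1-1}$. Put $\omega=1$ if $k\le2$, and $\omega=\eta_0^s$ if $k=3$. We claim that
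$$
h^{-p}\Big|\int_W\psi\,u_1\cdots u_S\Big|\lesssim\omega\,\eta^{2s}. \tag{13}
$$
If the largest index occurs at least twice, this follows from (12).

Otherwise $\Phi=u_2\cdots u_S$ is a polynomial on each $V\in\mathcal Q_\eta$. Recall that $d<s\le d+1$. For $i\ge2$, (10) gives on $V$
$$
|\partial^\alpha u_i|\lesssim
\begin{cases}
1,&|\alpha|\le d,\ t_i=0,\\
\eta_0^{s-|\alpha|},&|\alpha|\le d,\ t_i\ge1,\\
\eta^{s-d-1},&|\alpha|=d+1.
\end{cases}
$$
Apply Leibniz's rule to a derivative of $\Phi$ of order $d+1$. A term in which one factor receives all the derivatives is $O(\omega\eta^{s-d-1})$, because for $k=3$ some other factor is $O(\eta_0^s)$. Every other term is $O(1)$ if $k\le2$, and $O(\eta_0^{2s-d-1})$ if $k=3$. These terms are also $O(\omega\eta^{s-d-1})$.

Hence $\Phi=T+O(\omega\eta^s)$ on $V$, for a polynomial $T$ of degree at most $d$. Now $\Pi_\eta u_1=0$ and $\psi T$ has degree at most $(b+1)d$, so $\int_V\psi Tu_1=0$. Since $|u_1|\lesssim\eta^s$, summing over $V\subset W$ proves (13).

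It remains to use that the index vector lies outside $\Lambda$. If $k\le2$, then $t_1=3$, and the bound in (13) is $\eta_2^{2s}\le(N\kappa)^{-2s/p}$. If $k=3$, then $t_1\ge2$, and the bound is at most
$$
\eta_0^s\eta_1^{2s}\le(N^3\kappa)^{-s/p}\le(N\kappa)^{-2s/p}.
$$
In both cases (11) completes the proof. ∎

**Lemma 3.** *With high probability, $h^{-p}\big|\int_W\psi\,(\widehat F-F)\big|\lesssim\rho_N^b$ for all $W\in\mathcal Q_h$ and $\psi\in\mathcal B_W$.*

**Proof.** Replace the group sizes by independent Poisson variables of mean $n$, keeping the normalization $1/n$. All sizes equal $n$ with probability $\gtrsim N^{-S/2}$, and conditioning on that event restores the original experiment. As $\beta$ is arbitrary, it suffices to prove the lemma in the Poisson experiment.

The groups are independent and $\mathbb E\widehat G_i^{(t)}=G_i^{(t)}$, so $\mathbb E\widehat F=F$. For the cubes $V\in\mathcal Q_{\eta_0}$ contained in $W$, put $T_V=\int_V\psi\widehat F$. Each $T_V$ depends only on paths with $Z_m\in V$. These $O(Nh^p)$ variables are therefore independent.

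Call a path of group $i$ *active* if the $i$-th row of $R_{m,b}$ is nonzero. The covariates of the active paths form a Poisson process with intensity at most $ng_{b,i}$. Their number $n_{iV}$ in $V$ is Poisson with bounded mean. Define
$$
B_{i,t}(z)=\frac1n\sum_{m\in I_i\text{ active}}\big(|K_{\eta_t}|+|K_{\eta_{t-1}}|\big)(Z_m,z).
$$
The coordinates of $\widehat G_i^{(t)}$ are bounded by $LB_{i,t}$. For $z\in V$,
$$
B_{i,t}(z)\lesssim\kappa^{t/2}n_{iV},\qquad \int_VB_{i,t}\lesssim\frac{n_{iV}}N,\qquad
\mathbb E[n_{iV}B_{i,t}(z)]=(1+\mathbb En_{iV})\,\mathbb EB_{i,t}(z)\lesssim1. \tag{14}
$$
The equality follows by conditioning on $n_{iV}$.

For each vector in $\Lambda$, the entries other than one largest entry sum to at most 2. Use the integral bound in (14) for that largest entry, and the pointwise bound for the others. This gives
$$
|T_V|\lesssim\sum_{\Lambda}\int_V\prod_iB_{i,t_i}\lesssim\frac\kappa N\prod_in_{iV}.
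$$
Multiplying these two bounds on $|T_V|$ and using independence of the groups, we get
$$
\mathbb ET_V^2\lesssim\frac\kappa N\sum_\Lambda\int_V\prod_i\mathbb E[n_{iV}B_{i,t_i}(z)]\,dz\lesssim\frac{\kappa}{N^2}.
$$

Let $T_V'=T_V\mathbb 1\{\max_in_{iV}\le\log N\}$. The probability that $n_{iV}>\log N$ is at most $(C/\log N)^{\log N}$ for a constant $C$, and so decays faster than every power of $N$. By the Cauchy–Schwarz inequality, so does $|\mathbb ET_V-\mathbb ET_V'|$. Bernstein's inequality for the $T_V'$ now gives, with high probability,
$$
h^{-p}\Big|\sum_{V\subset W}(T_V-\mathbb ET_V)\Big|
\lesssim\sqrt{\frac{\kappa\log N}{Nh^p}}+\frac{\kappa(\log N)^{S+1}}{Nh^p}
\lesssim\rho_N^b+\rho_N^{2b}(\log N)^S\lesssim\rho_N^b.
$$
Here we used (11) and the polynomial decay of $\rho_N$. A union bound over the $O(N)$ pairs $(W,\psi)$ finishes the proof. ∎

**Proof of Proposition 3.** Work on the events of Lemma 3 and Proposition 2, and fix $W\in\mathcal Q_h$. Let $\Gamma$ be the orthogonal projection onto the span of $\mathcal B_W$. Lemmas 2 and 3 give $\|\Gamma(\widehat F-D^b)\|_W\lesssim\rho_N^b$.

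Let $q$ be the Taylor polynomial of $D$ of degree $d$ at the center of $W$, so that $|D-q|\lesssim\rho_N$ on $W$. Put $\mu=\|q\|_W$ and $x=\|\widehat D-q\|_W$. For polynomials of bounded degree, $\|\cdot\|_W$ is equivalent to the uniform norm on $W$, with constants independent of $W$. Thus (8) gives
$$
\|D^b-q^b\|_W\lesssim\rho_N(\mu+\rho_N)^{b-1}.
$$
By Pythagoras' theorem, replacing $\widehat F$ by $\Gamma\widehat F$ does not change the minimizers that define $\widehat D$. Hence
$$
\|\widehat D^b-q^b\|_W\le2\|\Gamma\widehat F-q^b\|_W\lesssim\rho_N(\mu+\rho_N)^{b-1}. \tag{15}
$$

For a reverse bound, note that polynomials $q_1,\dots,q_b$ of degree at most $d$ satisfy $\|\prod_jq_j\|_W\gtrsim\prod_j\|q_j\|_W$. This follows by rescaling to the unit cube and compactness, since a product of nonzero polynomials is nonzero. By (8), $|\widehat D^b-q^b|$ dominates constant multiples of both $|\widehat D-q|\,|q|^{b-1}$ and $|\widehat D-q|^b$. Therefore
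$$
\|\widehat D^b-q^b\|_W\gtrsim x(\mu+x)^{b-1}. \tag{16}
$$
If $x\ge\rho_N$, comparing (15) and (16) gives $x\lesssim\rho_N$. So in all cases $\sup_W|\widehat D-D|\lesssim\rho_N$.

Finally, $\widehat g_{b,i}=g_{b,i}+O(r_N)$, $g_{b,i}\ge g_0$ and $r_N\le\rho_N$. The claim follows from (5). ∎

**Proof of Theorem 1, upper bounds.** By Propositions 2 and 3, with high probability $\Psi_z(\widehat P(z))\le\Psi_z(P(z))\lesssim1$ for all $z$. The triangle inequality gives
$$
\max_{\ell\in\mathcal L}\|\widehat P^\ell(z)-P^\ell(z)\|\lesssim r_N,\qquad|\det\widehat P(z)-\det P(z)|\lesssim\rho_N.
$$
Part (i) follows from (3) and (4). On $\Theta_0$ we have $|\det P(z)|\ge c^{S-1}$. The loss never exceeds 2, so taking $\beta=1$ yields the upper bounds in (ii). The upper bound in (iii) is trivial. ∎

### A.4 Proof of the lower bounds in Theorem 1

**A family of laws.** Let $J=\mathbf 1\mathbf 1^\top/S$, $v=(1,-1,0,\dots,0)^\top$ and $E=vv^\top/2$. The matrices $J$, $E$ and $I-J-E$ are mutually orthogonal projectors. Define
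$$
P_{\lambda,\theta}=J+c(I-J-E)+\lambda E+(1-\lambda)\theta\,\mathbf 1v^\top .
$$
Since $v^\top\mathbf 1=0$, this equals $T^{-1}P_{\lambda,0}T$ with $T=I+\theta\mathbf 1v^\top$. Its eigenvalues are thus $1$, $\lambda$, and $c$ repeated $S-2$ times. Moreover,
$$
P_{\lambda,\theta}^\ell=J+c^\ell(I-J-E)+\lambda^\ell E+(1-\lambda^\ell)\theta\,\mathbf 1v^\top. \tag{17}
$$
We have $P_{0,0}=(1-c)J+c(I-E)$ and $P_{c,0}=(1-c)J+cI$. For $(\lambda,\theta)$ near $(0,0)$ or $(c,0)$, the matrix $P_{\lambda,\theta}$ and its powers are therefore stochastic, with entries at least $(1-c)/(2S)$.

Take $M=1$ and $\bar g=1/(S|\mathcal L|)$. For functions $\lambda,\theta,\gamma_\ell$ on $\mathcal Z$, let $(Z,\tau_1,Y_0,Y_1)$ have density
$$
\varpi(z,\ell,i,j)=\bar g\,\{1+\gamma_\ell(z)v_i\}\,\big(P^\ell_{\lambda(z),\theta(z)}\big)_{ij},\qquad\ell\in\mathcal L. \tag{18}
$$
For small $\gamma_\ell$ this is a probability density, because $\sum_iv_i=0$. It satisfies Assumption 1, with $Z$ uniform and $g_{\ell,i}=\bar g(1+\gamma_\ell v_i)$.

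Let $\rho$ be one of the three rates in (1). In this subsection, put $h=[\rho^{1/s}]_2$ and $\varepsilon=a\rho$, where $a\in(0,1)$ is a small constant. Implied constants do not depend on $a$. Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^p$ and equal to 1 at the center. Let $\phi_W$ be its rescaling to $W\in\mathcal Q_h$.

To check Assumption 3 we use the following fact. If $\eta\le1$ and $|\partial^\alpha u|\le B\eta^{-|\alpha|}$ for $|\alpha|\le d+1$, then $|u|_s\lesssim B\eta^{-s}$. In particular, any sum of the functions $\pm\varepsilon\phi_W$ over distinct cubes has Hölder norm $O(a)$. Since $H>1$ and $g_0<\bar g$, perturbations of this size preserve Assumption 3 when $a$ is small.

**Reduction to testing.** In each case below we specify a null density $\varpi_0$ and alternatives $\varpi_0(1+u_{W,\xi})$. Here $W\in\mathcal Q_h$, and $\xi$ is a random parameter needed only in Case 3. The function $u_{W,\xi}$ vanishes for $z\notin W$. At the center of $W$, the null and alternative matrices have traces differing by at least $\varepsilon$, so their distance is at least $\varepsilon/S$.

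Mix the $N$-fold products of the alternatives over $\xi$ and uniformly over $W$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\varpi_0)$, and let $\xi'$ be an independent copy of $\xi$. Perturbations on different cubes are orthogonal. The chi-square divergence of the mixture from the null is therefore
$$
h^{2p}\sum_W\Big\{\mathbb E\big(1+\langle u_{W,\xi},u_{W,\xi'}\rangle\big)^N-1\Big\}
\le h^p\max_W\mathbb E\exp\big(N\langle u_{W,\xi},u_{W,\xi'}\rangle\big).
$$
We will show that, for a constant $C$,
$$
\log\mathbb E\exp\big(N\langle u_{W,\xi},u_{W,\xi'}\rangle\big)\le Ca^2\log N. \tag{19}
$$
Since $h^p$ decays polynomially, the divergence then tends to zero for small $a$. The two error probabilities of any test consequently sum to at least $1-o(1)$.

Given an estimator, reject the null when its uniform distance from the null matrix function is at least $\varepsilon/(2S)$. Either error forces a loss of at least $\varepsilon/(2S)$. The maximal risk is thus at least $(1-o(1))\varepsilon/(4S)$, which is of order $\rho$.

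**Case 1: the class $\Theta_0$, with $\rho=r_N$.** Set $\theta=\gamma_\ell=0$. Take $\lambda=c$ under the null, and $\lambda=c+\varepsilon\phi_W$ under the alternative. These laws belong to $\Theta_0$, and $|u_W|\lesssim\varepsilon$. Thus
$$
N\langle u_W,u_W\rangle\lesssim Nh^p\varepsilon^2\le a^2\log N,
$$
which gives (19).

**Case 2: the class $\Theta_1$, with $\rho=\rho_{N,1}$.** Set $\theta=\gamma_\ell=0$. Under the null take $\lambda=-\varepsilon\sum_{W'}\phi_{W'}$. Under the alternative, reverse the sign of $\lambda$ on $W$. These laws belong to $\Theta_1$. By (17), even powers do not change, and the odd powers indexed by $\mathcal L$ change by $O(\varepsilon^b)$. Thus
$$
N\langle u_W,u_W\rangle\lesssim Nh^p\varepsilon^{2b}\le a^{2b}\log N,
$$
which gives (19).

**Case 3: the class $\Theta_1$, with $\rho=\rho_{N,2}$.** We may assume $b\ge3$, since $\rho_{N,2}=o(\rho_{N,1})$ when $b=1$. Put $\delta=[\rho^{b/(2s)}]_2\le h$.

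Choose a smooth $\chi$ supported in $(-1,1)^p$ such that $\sum_{k\in\mathbb Z^p}\chi^2(x-k)=1$ for all $x$. It is obtained by normalizing any smooth bump with such support that is positive on $[-1/2,1/2]^p$. For independent uniform signs $\xi=(\xi_k)$, let
$$
\zeta(z)=\sum_k\xi_k\,\chi(z/\delta-k).
$$
Then $\mathbb E\zeta(z)=0$, $\mathbb E\zeta^2(z)=1$ and $|\partial^\alpha\zeta|\lesssim\delta^{-|\alpha|}$ for $|\alpha|\le d+1$.

Keep the null of Case 2. The alternative agrees with it outside $W$. On $W$, set
$$
\lambda=\varepsilon\phi_W,\qquad\theta=\varepsilon^{b/2}\phi_W\zeta,\qquad
\gamma_\ell=-\mathbb 1\{\ell\text{ odd}\}\,\frac{\varepsilon^{\ell-b/2}\phi_W^{\ell-1}\zeta}{1-\lambda^\ell}.
$$
Every odd $\ell\in\mathcal L$ is at least $b\ge3$. Hence $(1-\lambda)\theta$ and $\gamma_\ell$ are smooth and compactly supported in the interior of $W$, with derivatives $O(\varepsilon^{b/2}\delta^{-|\alpha|})$. Their Hölder norms are $O(\varepsilon^{b/2}\delta^{-s})=O(a^{b/2})$. Every alternative therefore belongs to $\Theta_1$, and $|u_{W,\xi}|\lesssim\varepsilon^{b/2}$.

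By construction, $(1-\lambda^\ell)\,\mathbb E(\gamma_\ell\theta)=-\lambda^\ell\mathbb 1\{\ell\text{ odd}\}$ on $W$. By (17) and (18), the average of the alternative density over $\xi$ is, on $W$,
$$
\bar g\,\Big\{(P_{\lambda,0}^\ell)_{ij}-\lambda^\ell\mathbb 1\{\ell\text{ odd}\}v_iv_j\Big\}=\bar g\,(P^\ell_{-\lambda,0})_{ij}.
$$
This is the null density. Thus $\mathbb E_\xi u_{W,\xi}=0$ at every point.

Write $\langle u_{W,\xi},u_{W,\xi'}\rangle=\sum_VX_V$, where $X_V$ is the contribution of a cube $V\in\mathcal Q_\delta$ contained in $W$. There are $(h/\delta)^p$ terms. Each is centered and satisfies $|X_V|\lesssim\delta^p\varepsilon^b$. Each depends only on the signs attached to the vertices of $V$.

Split the cubes into $2^p$ classes according to the parities of their grid coordinates. Cubes in one class share no vertex, so the corresponding $X_V$ are independent. Hölder's inequality across the classes, followed by Hoeffding's lemma within each class, gives
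$$
\log\mathbb E\exp\Big(N\sum_VX_V\Big)\lesssim N^2h^p\delta^p\varepsilon^{2b}
\le a^{2b}N^2\rho^{\{4bs+(b+2)p\}/(2s)}=a^{2b}\log N.
$$
This proves (19) and completes part (ii).

**Part (iii).** Let $B$ be block diagonal, with a $3\times3$ block whose entries all equal $1/3$ and an identity block of size $S-3$. The matrix $P=(1-c)J+cB$ has positive entries. Its eigenvalues are $1$, $0$, $0$, and $c$ repeated $S-3$ times.

The proof of Proposition 1 gives a stochastic $Q\ne P$ with $Q^\ell=P^\ell$ for all $\ell\ge2$. Since $Q^2=P^2$, both matrices belong to $\mathcal M_2$. Take them constant in $z$, with $M=1$ and $(Z,\tau_1,Y_0)$ uniform on $\mathcal Z\times\mathcal L\times\{1,\dots,S\}$. They generate the same data law, so $\mathcal R_N(\Theta_2)\ge\|Q-P\|/2$ for every $N$. ∎
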